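# Lower Bounds on Affine Reductions for Min-Cost Imperfect Matchings in Bipartite Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Call a reduction *affine* when it builds its target network without looking at the edge costs and then gives each arc a cost that is an affine function of them. Suppose that we want a min-cost matching of size $s$ in a bipartite graph whose parts have sizes $r\le n$. Two textbook affine reductions apply. Adding a source and a sink gives a flow network with $n+r+2$ nodes, and padding with dummy vertices gives a perfect assignment problem with $n+r-s$ vertices per side. Neither shrinks when $s$ is small. We ask whether a cleverer reduction could.

For complete bipartite graphs and $4\le s<r$, we show that both counts are exactly optimal among affine reductions with fewer than $2^{s/4}$ nodes and arcs in all. We also get exact counts when $s=r$, and we show that an exponential limit on the size is needed. Randomized affine reductions with one-sided error can reach a perfect assignment problem with $O(s^2)$ vertices. For complete bipartite graphs with $n\ge s^2$, and for targets with at most $2^s$ edges, we show that they need $\Omega(s^2/\log^2 s)$ vertices.

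## 1 Introduction

Let $G=(X,Y;E)$ be a bipartite graph with $r:=|X|$, $n:=|Y|$, and $m:=|E|$, where $r\le n$. We borrow the vocabulary of Ramshaw and Tarjan [14]. The vertices in $X$ are *women* and those in $Y$ are *men*. A matching *marries* the vertices that it covers and leaves the others as *maidens* and *bachelors*.

An *$s$-matching* is a matching with $s$ edges. Given edge costs $c\in\mathbb R^E$, the problem **ImpA** asks for an $s$-matching of least cost; we write $\mathrm{OPT}(c)$ for that cost. The problem **PerA** is the special case $s=r=n$.

A *network* is a directed multigraph with a real *demand* $b(v)$ at each node and a capacity in $(0,\infty]$ on each arc. Its *size* is its number of nodes plus its number of arcs. A *flow* gives each arc a value between zero and its capacity, so that the net inflow at each node $v$ is $b(v)$. For a fixed pair $(G,s)$, we study two kinds of reduction:

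**Affine reduction.** This is a network $H$, together with arc costs and an additive offset, each an affine function of $c$. Its *value* is the least cost of a flow plus the offset. The value must equal $\mathrm{OPT}(c)$ whenever the entries of $c$ are integers of magnitude at most 2.

**Affine reduction to PerA.** This is the special case in which $H$ is a balanced bipartite multigraph, with demand $-1$ on one side, demand $+1$ on the other, and uncapacitated arcs from the first side to the second.

The coefficients may be arbitrary reals, one arc may depend on many edges of $G$, and $H$ need not be easy to construct. But the shape of $H$ may not depend on $c$. Some rule of that sort is unavoidable, since a reduction that reads the costs could solve the problem itself.

### 1.1 Known reductions

The standard network $N_G$ adds a source and a sink to $G$, so it has $n+r+2$ nodes. *Padding* adds $n-s$ dummy women and $r-s$ dummy men, joined at no cost to all of the original vertices of the other sex [16]. That is a reduction to **PerA** with $n+r-s$ vertices per side. When $s=r$, one can instead join $G$ to a mirror image of itself. This *doubling* keeps the graph sparse and has $n+r$ vertices per side [14].

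The only lower bound on these counts that we know of comes from dimension. For $G=K_{r,n}$, the network needs roughly $rn$ arcs. That forces roughly $\sqrt{rn}$ nodes if parallel arcs are forbidden, and it says nothing about nodes otherwise.

### 1.2 Can a reduction be output sensitive?

The weight-scaling algorithm of Gabow and Tarjan [7] solves **PerA** in time $O(m\sqrt n\log(nC))$, for integer costs bounded by $C$. Ramshaw and Tarjan solve **ImpA** in time $O(m\sqrt s\log(sC))$. They set doubling aside because it offers no evident way to prescribe $s$ and because it gains nothing when $r\ll n$. They rebuild the algorithm on $N_G$ instead, where prices at the source and sink enforce what they call the maiden and bachelor bounds.

Could a better gadget have spared them the trouble? Their first objection can be met: superconcentrators give a reduction to **PerA** with $m+O(n)$ edges, for any $s$ (Prop 15). Our main result is that their second objection cannot be met. For $K_{r,n}$ and $s\ge4$, an affine reduction of size less than $2^{s/4}$ cannot save even one vertex over padding. When $s<r$, it cannot save even one node over $N_G$ either (Theorem 10). In particular, this applies to all reductions of size at most $n^K$ as soon as $s>4K\log_2 n$.

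The result marks a real boundary, as Appendix B shows. Larger networks can get by with $2^{O(s)}\log n$ nodes. And a general linear program of polynomial size can express **ImpA** with only $O(s^3\log n)$ equations, whereas a network has one equation per node. So the proof has to use something peculiar to networks.

What it uses is the *charge* of a network. We give each node a vector of dual prices and place the demand of the node at that point of price space. Every $s$-matching forces these signed masses to cancel in a certain way. We show that the masses of a small network cannot vanish outright, and that there is only one economical way for them to cancel, which is the way they do in $N_G$.

Randomization helps, since hashing gets down to $O(s^2)$ vertices. Theorem 14 shows that this is optimal up to a factor of $\log^2 s$, for one-sided error, $n\ge s^2$, and targets with at most $2^s$ edges. So even these reductions cannot turn the $\sqrt n$ of Gabow and Tarjan into $\sqrt s$.

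## 2 From reductions to prices

From here through Section 7, we take $G=K_{r,n}$. Except in Section 5, we assume that $s\ge4$. Graphs have vertices and edges, while networks have nodes and arcs.

Fix an affine reduction. The cost of a flow $f$ plus the offset has the form $k(f)+c\cdot\ell(f)$, where $k(f)\in\mathbb R$ and $\ell(f)\in\mathbb R^E$ are affine in $f$. We call $f$ a *lift* of the $s$-matching $M$ when $\ell(f)$ is the incidence vector of $M$.

**Prop 1.** *By deleting arcs and adjusting demands, we can arrange that:*

**R1** *For every flow $f$, the entries of $\ell(f)$ are nonnegative, sum to at most 1 around each vertex, and sum to $s$ in all.*

**R2** *Every $s$-matching has a lift.*

*If all capacities are infinite, then no demand changes.*

*Proof.* See Appendix C. □

Next we remove the capacities. We replace each arc $u\to v$ of finite capacity $\kappa$ by a new *midpoint* node of demand $\kappa$, with uncapacitated arcs into it from $u$ and from $v$, and we lower $b(v)$ by $\kappa$. A flow of $t$ on the old arc corresponds to flows of $t$ and $\kappa-t$ on the new ones. Call the resulting network $\hat H$. It still satisfies **R1** and **R2**.

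Our price vectors have one coordinate for each vertex of $G$ and one extra coordinate, named $*$. For each $s$-matching $M$, we define the subspace
$$L_M:=\Big\{d:\ d_x=d_y\text{ for all }xy\in M,\ \text{ and }\ d_*=\sum_{xy\in M}d_x\Big\}.\tag{2}$$
A flow *uses* an arc when it is positive on that arc.

**Prop 3.** *There are* labels *$\ell_e(a)\ge0$ on the arcs $a$ of $\hat H$, with $\ell_e(f)=\sum_a f(a)\ell_e(a)$ for every flow $f$ and edge $e$, and there are* price vectors *$p(v)$ at its nodes, with the following property. If a lift of $M$ uses the arc $a=u\to v$, then $\ell_e(a)=0$ for all $e\notin M$, and $d:=p(v)-p(u)$ lies in $L_M$, with $d_x=d_y=\ell_{xy}(a)$ for each $xy\in M$.*

*Proof.* The minimum of $\ell_e(f)$ over all flows is zero, since some matching that omits $e$ has a lift. Take optimal dual prices for this minimization, and let $\ell_e(a)$ be the resulting reduced cost of $a$. These labels are nonnegative and represent $\ell_e(f)$ as claimed. So a lift of $M$ cannot use an arc with a positive label outside $M$.

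For a vertex $w$, consider maximizing $\sum_{e\ni w}\ell_e(f)$, which is at most 1. Let $p_w$ be an optimal dual solution, so that
$$p_w(v)-p_w(u)\ \ge\ \sum_{e\ni w}\ell_e(a)$$
on every arc $a=u\to v$. If $M$ marries $w$, then any lift of $M$ is optimal. By complementary slackness, equality holds on the arcs that it uses.

Define $p_*$ in the same way from the objective $\sum_e\ell_e(f)$, for which every flow is optimal. The resulting equalities are the ones claimed. □

## 3 The charge of a network

Let $\omega$ be the vector whose $*$-coordinate is $s$ and whose other coordinates are 1. It lies in every $L_M$. A *point* is a vector taken modulo real multiples of $\omega$. We write $\delta_*$, $\delta_x$, and $\delta_y$ for the unit vectors.

The *gap* of a point $q$ on the edge $xy$ is $q_x-q_y$. The points whose gaps all vanish are the multiples of $\delta_*$; they form the *axis*. Note that the axis meets each $L_M$ only at zero.

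A *charge* is a real-valued function on points with finite support. We refer to the members of that support as the *points of* the charge. A charge is *neutral* when, for every $s$-matching $M$, it sums to zero over each coset of $L_M$. The charge $\beta$ of our reduction gives each point the total demand of those nodes of $\hat H$ whose price vectors represent it.

**Prop 4.** *The charge $\beta$ is neutral, and it has no more points than $H$ has nodes.*

*Proof.* Consider the nodes whose prices lie in one coset of $L_M$. By Prop 3, a lift of $M$ uses no arc that enters or leaves this set. So their demands sum to zero.

For the second claim, we show in Appendix C that every midpoint has the same price, modulo $\omega$, as one of its two neighbors. □

Here is an example of a neutral charge, modeled on $N_G$. Choose a point $o$ and nonzero reals $\lambda$ and $\kappa$, and place
$$
\begin{array}{lll}
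-\kappa & \text{at } o-\lambda\delta_x, & \text{for each woman } x;\\
\kappa(r-s) & \text{at } o, & \text{the source};\\
\kappa & \text{at } o+\lambda(\delta_*+\delta_y), & \text{for each man } y;\\
-\kappa(n-s) & \text{at } o+\lambda\delta_*, & \text{the sink}.
\end{array}\tag{5}
$$
Modulo $L_M$, each wife cancels her husband, the $r-s$ maidens cancel the source, and the $n-s$ bachelors cancel the sink. We call any charge of the form (5) *standard*.

## 4 Small networks have nonzero charge

A charge can vanish identically. That happens in a dynamic program, where one unit of flow runs from a node of price $0$ to a node of price $\omega$. Fiorini and Pashkovich [5] showed that single-path networks for matchings are exponentially large. We adapt their counting argument to any network whose charge vanishes.

**Prop 6.** *If $H$ has size less than $2^{s/4}$, then $\beta\ne0$.*

*Proof.* Fix a set $X'$ of $s$ women and a set $Y'$ of $s$ men, and let $M$ be a uniformly random perfect matching between them. We use the bound $\binom sj\ge2^{s/2}$ for $s/3\le j\le2s/3$, which follows from $\binom sj\ge(s/j)^j$ and symmetry.

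Call a point $d$ *mixed* when no value occurs more than $2s/3$ times among its coordinates in $X'$. Some set of values is then taken by exactly $j$ women of $X'$, where $s/3\le j\le2s/3$. For $d$ to lie in $L_M$, the husbands of those women must be exactly the men of $Y'$ who take values in that set. This has probability at most $1/\binom sj\le2^{-s/2}$.

Call an arc *heavy* when it has more than $s/3$ nonzero labels. The probability that all of those edges lie in $M$ is at most $(s-j)!/s!\le2^{-s/2}$, where now $j=\lfloor s/3\rfloor+1$.

If $H$ has size $S$, then $\hat H$ has at most $S$ nodes and $2(S-1)$ arcs, and $\binom S2+2(S-1)\le S^2<2^{s/2}$. So we can fix $M$ so that no mixed difference $p(v)-p(u)$ lies in $L_M$ and no lift of $M$ uses a heavy arc. Let $f$ be a lift of this $M$.

Suppose that $\beta=0$. Merge the nodes whose prices agree modulo $\omega$. Every merged node has demand zero, so $f$ becomes a circulation. Some used arc has a nonzero label, and that arc lies on a cycle of used arcs $u_1\to v_1,\dots,u_h\to v_h$ in the merged network. Put
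$$d^j:=\sum_{i\le j}\big(p(v_i)-p(u_i)\big).$$
Then $d^j$ lies in $L_M$ and equals $p(v_j)-p(u_1)$ modulo $\omega$. So no $d^j$ is mixed.

But consider the coordinates of $d^j$ in $X'$. By Prop 3, they start at zero and never decrease, and at most $s/3$ of them change at each step. The final vector $d^h$ is a multiple of $\omega$ with a positive coordinate in $X'$, so all $s$ of them end up positive. When at least $s/3$ of them first become positive, fewer than $2s/3$ are. That $d^j$ is mixed, a contradiction. □

## 5 Neutral charges with few points

We now forget the network and classify charges. In this section, $\beta$ is any neutral charge, for any parameters $1\le s\le r\le n$, and $T$ is its number of points.

### 5.1 Restricting to an edge

For an edge $e=xy$, let $g_e:=\delta_*+\delta_x+\delta_y$. An *$e$-line* is a set of points of the form $q+\mathbb Rg_e$. The gap on $e$ is constant along an $e$-line.

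Suppose that $s\ge2$. Let $\rho$ be the linear map that replaces $q_*$ by $q_*-q_x$ and then deletes the coordinates $x$ and $y$. It carries $\omega$ to the corresponding vector for $(s-1)$-matchings in $K_{r-1,n-1}$, so it maps points to points. For each real $t$, we form the *restriction* $\beta^{e,t}$ by keeping the points of $\beta$ whose gap on $e$ is $t$, applying $\rho$, and adding the charges of points that collide.

**Prop 7.** *Each restriction $\beta^{e,t}$ is neutral. It is zero just when $\beta$ sums to zero along every $e$-line whose gap on $e$ is $t$.*

*Proof.* Let $d$ be the difference of two points with the same gap on $e$, so that $d_x=d_y$. For an $(s-1)$-matching $M'$ in the smaller graph, (2) shows that $\rho(d)\in L_{M'}$ just when $d\in L_{M'\cup\{e\}}$. This gives neutrality. Also, $\rho(d)$ is the zero point just when $d$ is a multiple of $g_e$ modulo $\omega$. □

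We say that $e$ *splits* $\beta$ when $\beta^{e,t}$ is nonzero for at least two values of $t$. One of those restrictions then has at most $T/2$ points.

### 5.2 When no edge splits

**Prop 8.** *Let $s\ge4$. A nonzero neutral charge that no edge splits and that has $T<2(n+r-2)$ is standard.*

*Proof.* For each edge $e$, choose $t_e$ so that $\beta^{e,t}=0$ for all $t\ne t_e$. Call two distinct points of $\beta$ *$e$-mates* when they lie on one $e$-line. By Prop 7, a point of $\beta$ whose gap on $e$ differs from $t_e$ has an $e$-mate. We are free to translate $\beta$, shifting the numbers $t_e$ to match.

*Step 1: Suppose that $q$ has an $e$-mate and that $e'$ is disjoint from $e$. Then the gap of $q$ on $e'$ is $t_{e'}$, and some point has an $e'$-mate.*

Translate so that $q=0$, and let its mate be $\lambda g_e$. For each vertex $w\notin e$, let $e_w$ be the edge that joins $w$ to an end of $e$. The points $0$ and $\lambda g_e$ have different gaps on $e_w$, so one of them has an $e_w$-mate $q^w$. We represent $q^w$ by the vector $0$ or $\lambda g_e$, plus a nonzero multiple of $g_{e_w}$. Among the vertices outside $e$, this vector is nonzero at $w$ and nowhere else.

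Let $e'=xy$. Consider the $n+r-2$ distinct vectors $0$, $\lambda g_e$, and $q^w$ for $w\notin e\cup e'$. All of them vanish at $x$ and $y$, so all have gap zero on $e'$.

They also lie on distinct $e'$-lines. For suppose that two of them differ by $\mu g_{e'}+\nu\omega$. Their difference is nonzero at no more than four vertices, and $n+r\ge8$. So it vanishes at some vertex outside $e'$, which gives $\nu=0$. It also vanishes at $x$, which gives $\mu=0$.

If $t_{e'}$ were nonzero, each of these $n+r-2$ lines would hold two points of $\beta$, contradicting our bound on $T$. So $t_{e'}=0$, which is the gap of $q$. The point $q^x$ has a nonzero gap on $e'$, so it has an $e'$-mate.

*Step 2: After a translation, every $t_e$ is zero.*

By neutrality, two distinct points of $\beta$ differ by a member of some $L_M$. Their difference is off the axis, so they have different gaps on some edge. That edge thus has a pair of mates. Any two edges are both disjoint from some third, so two uses of Step 1 show that every edge has a pair of mates.

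Every 4-cycle of $G$ is disjoint from some edge. By Step 1, the numbers $t_e$ on that cycle are therefore the gaps of a single point, whence $t_{xy}+t_{x'y'}=t_{xy'}+t_{x'y}$. Since this holds for all 4-cycles, we have $t_{xy}=o_x-o_y$ for some vector $o$. Translate by $-o$.

*Step 3: Each point of $\beta$ has a representative that is nonzero at no more than one vertex.*

This is clear on the axis. Otherwise, the point $q$ has $q_x\ne q_y$ for some edge $xy$, so it has an $xy$-mate. By Step 1, it is constant on the vertices other than $x$ and $y$, and we may take that constant to be zero. If $q_x=0$, we are done. If not, then $q$ also has a nonzero gap on $xy'$, for another man $y'$. So $q$ is constant on the vertices other than $x$ and $y'$, which forces $q_y=0$.

*Step 4: The charge is standard.*

For $\lambda\ne0$, consider the $xy$-line through $h\delta_*-\lambda\delta_x$. Its gap on $xy$ is nonzero, so $\beta$ sums to zero along it. Only one other point on it has the form that Step 3 allows. Hence
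$$\beta\big(h\delta_*-\lambda\delta_x\big)=-\beta\big((h+\lambda)\delta_*+\lambda\delta_y\big)\qquad\text{for all }x\text{ and }y.$$
So the points of $\beta$ off the axis come in disjoint families of $n+r$, indexed by pairs $(h,\lambda)$. Each family is charged like the women and men in (5).

There is at least one family, since two mates cannot both lie on the axis. There is at most one, since $T<2(n+r)$. Subtract the standard charge that matches it. The remainder is neutral and lies on the axis. Distinct points of the axis lie in distinct cosets of $L_M$, so the remainder is zero. □

### 5.3 Ruling out splits

**Prop 9.** *A nonzero neutral charge with $T<\min\big(2(n+r-2),\,2^{s-3}\big)$ is standard.*

*Proof.* We induct on $s$. For $s\le3$, there is no such charge. For $s\ge4$, by Prop 8, it suffices to show that no edge splits $\beta$.

If some edge did, we would get a nonzero neutral restriction with fewer than $\min(n+r-2,\,2^{s-4})$ points. Since $n+r-2\le2(n+r-4)$, the inductive hypothesis applies, and that restriction is standard. But a standard charge for $K_{r-1,n-1}$ has at least $n+r-2$ points. □

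## 6 Counting the nodes

We can now combine the three properties of the charge: it is neutral, it is nonzero, and it has few points.

**Theorem 10.** *Let $4\le s\le r\le n$, and consider an affine reduction for $(K_{r,n},s)$ of size less than $2^{s/4}$.*

*(a) It has at least $n+r+2$ nodes if $s<r$, at least $n+r+1$ nodes if $s=r<n$, and at least $2n$ nodes if $s=r=n$.*

*(b) If it is a reduction to* **PerA**, *it has at least $n+r-s$ vertices per side.*

*Each of these counts is achieved by a reduction of size $O(n^2)$.*

*Proof.* A reduction with at least $2(n+r-2)$ nodes satisfies both claims, so suppose that it has fewer. By Props 4 and 6, its charge is neutral and nonzero. The charge has fewer than $2(n+r-2)$ points, and also fewer than $2^{s/4}\le2^{s-3}$. By Prop 9, it is standard. Counting the points in (5) and using Prop 4 gives (a).

In a reduction to **PerA**, every demand is $\pm1$. So $\kappa$ is a nonzero integer, and the number of nodes is at least
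$$\sum_q|\beta(q)|=|\kappa|\big(r+(r-s)+n+(n-s)\big)\ge2(n+r-s).$$

Padding achieves (b). The network $N_G$ achieves (a), once we replace its source by unit supplies at the women when $s=r$, and its sink by unit demands at the men when $s=n$. □

The proof used only **R1** and **R2**. So, under the same size limit, the bounds hold for any network whose flows map affinely onto the convex hull of the $s$-matchings, however its arc costs are chosen.

## 7 Randomized reductions

A *randomized reduction* is a probability distribution, independent of $c$, over instances of **PerA** whose costs and offset are affine in $c$. For every integer vector $c$, the value must always be at least $\mathrm{OPT}(c)$, and it must equal $\mathrm{OPT}(c)$ with probability at least $1/2$. An infeasible instance has value $\infty$.

Hashing gives such a reduction, by a standard device (compare [4]). Throw the women at random into $2s^2$ buckets, do the same for the men, and contract each bucket, keeping parallel edges. Every matching in the contracted graph is a matching in $G$. A fixed $s$-matching survives with probability at least $1-2\binom s2/(2s^2)>1/2$. Padding the contracted graph then gives $O(s^2)$ vertices.

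For the lower bound, let $s$ be large and $n\ge s^2$, and put
$$T:=\lfloor10^{-5}s^2/\ln^2s\rfloor,\qquad \varepsilon:=(10\ln s)/s .$$
Suppose that some randomized reduction uses only instances with at most $T$ nodes and $2^s$ arcs. We derive a contradiction.

### 7.1 Fixing one instance

Every flow of every instance satisfies $k(f)+c\cdot\ell(f)\ge\mathrm{OPT}(c)$. Taking $c=0$ gives $k(f)\ge0$. Taking large multiples of $c$ gives $c\cdot\ell(f)\ge\mathrm{OPT}(c)$, from which **R1** follows as in Prop 1. If the value is correct when $c$ is minus the incidence vector of $M$, then an optimal flow is a lift of $M$.

Fix a set $X'$ of $s$ women, and let $z:X'\to Y$ be a uniformly random function. With probability at least $1/2$, it is injective and so defines an $s$-matching. Hence we can fix one instance $H$ in which $z$ has a lift with probability at least $1/4$.

Each edge belongs to $z$ with probability at most $1/n$, so it is omitted by some matching that has a lift. That and **R1** are all that the proof of Prop 3 needed, so we have labels and prices.

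Call $z$ *covered* when it has a lift that uses only arcs with fewer than $s/2$ nonzero labels. The probability that any given other arc has all of its labels inside $z$ is at most $n^{-s/2}\le s^{-s}$. So $z$ is covered with probability at least $1/5$.

### 7.2 Centering the prices

We reveal $z$ in two stages. The first stage chooses a uniformly random subset $J\subseteq X'$ and reveals $z$ on $J$.

**Prop 11.** *With probability $1-o(1)$ over the first stage, we have $|J|\le2s/3$, and there are vectors $q(v)\in\mathbb R^{X'\cup Y}$ such that:*

*(a) Each $q(v)$ is nonzero at no more than $2\varepsilon s$ women and $\varepsilon n$ men.*

*(b) For every covered $z$ that extends the first stage and every arc $u\to v$ that its lift uses, $q(v)-q(u)$ agrees with $p(v)-p(u)$ on $X'\cup Y$.*

*Proof.* See Appendix C. □

Fix such a first stage. We will show that $z$ is then covered with conditional probability $o(1)$, which is the contradiction that we seek. We may assume that some covered extension exists.

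For any flow $f$ and any function $\varphi$ on the nodes, $\sum_vb(v)\varphi(v)$ equals the sum over the arcs of the flow times the increase in $\varphi$. Applying this to the lift of a covered extension gives
$$\sum_vb(v)\,q_x(v)=1\qquad\text{for every }x\in X'.\tag{12}$$

For each pair of distinct women $x,x'$ in $X'\setminus J$, taken in some fixed order, define a matrix indexed by the men:
$$K(y,y'):=\sum_vb(v)\,\big(q_x(v)-q_y(v)\big)\,\big[\,q_{x'}(v)=q_{y'}(v)\,\big].\tag{13}$$
Here the bracket is 1 when its condition holds and 0 otherwise. This matrix has rank at most $T$. If $z$ is covered, then $K(z(x),z(x'))=0$, since neither factor after $b(v)$ changes along any arc that its lift uses.

### 7.3 Finding a collision

Call a man $y$ *clean* for the pair $x,x'$ when no $q(v)$ is nonzero at two of $x$, $x'$, and $y$. For such a man, the summand of $K(y,y)$ at each node is $b(v)q_x(v)$. So $K(y,y)=1$, by (12).

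By Prop 11(a), each node spoils at most $8\varepsilon^2s^2n$ ordered triples $(x,x',y)$, for a total of at most $0.008\,s^2n$. Call a pair *rich* when at least $n/2$ men are clean for it. At most $0.008\,s^2$ unordered pairs fail to be rich. Since $|X'\setminus J|\ge s/3$, at least $s^2/25$ pairs in $X'\setminus J$ are rich.

For a rich pair, form a graph on its clean men, joining $y\ne y'$ when $K(y,y')$ or $K(y',y)$ is nonzero. An independent set in this graph indexes an identity submatrix of $K$, so it has at most $T$ members.

Choose a maximal subgraph whose degrees are at most $\Delta:=\lfloor n/(4T)\rfloor$. By maximality, the men whose degree in it is less than $\Delta$ induce a $\Delta$-colorable subgraph of the whole graph. So there are at most $\Delta T\le n/4$ of them, and the chosen subgraph has at least $n\Delta/8$ edges. Orient each chosen edge as $(y,y')$ with $K(y,y')\ne0$.

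Say that the pair *collides* when $(z(x),z(x'))$ is one of these oriented edges. A covered $z$ has no collisions. Each rich pair collides with probability at least $\Delta/(8n)\ge1/(64T)$. So the expected number $\mu$ of collisions is $\Omega(\ln^2s)$.

Disjoint pairs collide independently, and each pair overlaps fewer than $2s$ others. Given the value of $z$ at one of its women, a pair collides with probability at most $\Delta/n\le1/(4s)$, since $T\ge s$. So the variance of the number of collisions is at most $2\mu$. By Chebyshev's inequality, the probability of no collision is at most $2/\mu=o(1)$. We have proved:

**Theorem 14.** *Let $s$ be sufficiently large, with $s\le r\le n$ and $n\ge s^2$. There is a randomized reduction for $(K_{r,n},s)$ with $O(s^2)$ vertices. Any randomized reduction whose instances all have at most $2^s$ edges must use an instance with more than $10^{-5}s^2/\ln^2s$ vertices.*

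## A Related work and open problems

In polyhedral terms, a network that satisfies **R1** and **R2** is a flow-based extended formulation. The closest earlier work is that of Fiorini and Pashkovich [5]. They treat uncapacitated networks with one source and one sink, and they prove that perfect matchings in $K_{n,n}$ need $\Omega(2^n/\sqrt n)$ arcs. Our Prop 3 extends their nonnegative projections and node potentials. The counting in Prop 6 follows theirs, and it resembles the lower bounds for tropical circuits of Jerrum and Snir [12] and of Hertrich and Stargalla [11]. Fiorini and Pashkovich ask for lower bounds on capacitated networks, and Theorem 10 is such a bound, on the number of nodes.

Grochow [8] derives lower bounds on monotone projections of the permanent from lower bounds on general extended formulations. That route gives no more than the dimension bound here, because the $s$-matching polytope has only $O(m)$ facets. Gurjar et al. [9] rule out gadgets of a different kind, those that would make perfect matching planar.

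A charge can be read as a sparse polynomial with real exponents. In that light, the halving in Prop 9 is a familiar step from identity testing; see, for example, [10]. We have not seen the charge of a network, or the classification in Prop 8, elsewhere.

Our theorems bound reductions, not running times. Min-cost flow with polynomially bounded integer data takes almost linear time [3], and preprocessing that inspects the costs lies outside our model.

Three questions remain. Can the factor of $\log^2s$ be removed from Theorem 14? Does Theorem 10(b) survive, up to a constant factor, when the target is perfect matching in a nonbipartite graph? And which graphs other than $K_{r,n}$ need a node for every vertex?

## B Three constructions

These constructions use standard tools. We include them to show what the lower bounds leave possible.

**Prop 15.** *Every bipartite graph with an $s$-matching has an affine reduction to* **PerA** *with $O(n)$ vertices and $m+O(n)$ edges.*

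*Proof.* A *superconcentrator* is an acyclic digraph with $j$ inputs and $j$ outputs in which any set of inputs can be joined to any equally large set of outputs by vertex-disjoint paths. They exist with $O(j)$ arcs [15], and they can be built explicitly [6].

Take one whose inputs are the women, and delete all but $r-s$ of its outputs. For each input $x$, let $x^+:=x$. For each output $v$, create a man $v^-$. For each other vertex $v$, create a woman $v^+$ and a man $v^-$, joined by an edge. For each arc $u\to v$, add the edge $u^+v^-$. All new edges cost zero.

The new men outnumber the new women by $r-s$. So a matching that covers all of the new vertices absorbs exactly $r-s$ of the original women. The disjoint paths show that any $r-s$ of them can be absorbed. We absorb $n-s$ men symmetrically. The perfect matchings then restrict to exactly the $s$-matchings of $G$. □

**Prop 16.** *There is an affine reduction with $2^{O(s)}\log n$ nodes and $m\,2^{O(s)}\log n$ arcs.*

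*Proof.* We use color-coding [1], as Kaibel, Pashkovich, and Theis [13] do for extended formulations. There is a family of $2^{O(s)}\log n$ colorings of the vertices with $2s$ colors such that any $2s$ vertices get distinct colors in some coloring.

Make a node for each coloring and each set of colors. An edge $xy$ whose ends have two distinct colors outside the set gives an arc, of cost $c(xy)$, that adds those colors. Send one unit from a common source, through some empty set and some full set, to a common sink. □

Taking $n=2^{Ks}$ for a large constant $K$ gives a reduction of size $2^{O(s)}$ with fewer than $n$ nodes. So only the constant in the exponent of $2^{s/4}$ can be improved in Theorem 10.

**Prop 17.** *There is a linear program for* **ImpA** *with polynomially many nonnegative variables and $O(s^3\log n)$ equations that do not depend on $c$.*

*Proof.* There are at most $n^{2s}$ matchings of size $s$. So some family of $O(s\log n)$ of the hashings in Section 7 lets each of them survive at least once. We combine the contracted graphs by Balas's method [2].

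Give each hashing $h$ a weight $w_h\ge0$, with the weights summing to 1, and its own copy of the edge variables. Require that copy to sum to $sw_h$ in all and, using a slack variable, to at most $w_h$ at each bucket. The sum of the copies then ranges over exactly the convex hull of the $s$-matchings. □

## C Deferred proofs

*Proof of Prop 1.* Taking $c=0$ shows that the minimum of $k(f)$ is zero. Let $Q$ be the set of flows with $k(f)=0$. By complementary slackness, $Q$ consists of the flows in which certain arcs are idle and certain others are saturated. Delete those arcs, absorbing the flow on the saturated ones into the demands. The flows of the new network correspond to the members of $Q$.

Let $c$ have entries in $\{-1,0,1\}$, and let $f$ be optimal for $c$ in the original network. Then
$$k(f)+c\cdot\ell(f)=\mathrm{OPT}(c)\quad\text{and}\quad k(f)+2c\cdot\ell(f)\ge2\,\mathrm{OPT}(c).$$
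These give $k(f)\le0$, so $f\in Q$. Hence the minimum of $c\cdot\ell(f)$ over $Q$ is $\mathrm{OPT}(c)$.

For **R1**, take $c$ to be the indicator of one edge, then minus the indicator of the edges at one vertex, and then $\pm1$ on all edges. For **R2**, take $c$ to be minus the indicator of $M$. Some $f\in Q$ then has $\sum_{e\in M}\ell_e(f)=s$, and **R1** makes it a lift of $M$. □

*Completing the proof of Prop 4.* Let $d$ and $d'$ be the price differences along the two arcs that enter a midpoint, viewed as points. The midpoint has positive demand, so every lift uses one of those arcs. Thus every $L_M$ contains $d$ or $d'$. Supposing that both are nonzero, we find an $M$ for which this fails.

A nonzero point on the axis lies in no $L_M$. A point with a nonzero gap on $e$ lies in no $L_M$ with $e\in M$. So we are done unless both points are off the axis. In that case, let $D$ and $D'$ be the nonempty sets of edges on which they have nonzero gaps. It suffices to find a member of $D$ and a member of $D'$ that are equal or disjoint, since some $s$-matching contains both.

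Choose $xy\in D$. We are done unless every edge of $D'$ meets $xy$ in exactly one vertex. Then $d'$ takes one value on $\{x,y\}$ and a different value on all other vertices, so $D'$ contains all such edges.

Since $K_{r,n}$ stays connected when we delete the edge $xy$, the set $D$ contains a second edge. If that edge meets $xy$, it lies in $D'$. Otherwise it is some $x'y'$ disjoint from $xy$. For any third man $y''$, it is then disjoint from $xy''\in D'$. □

*Proof of Prop 11.* Say that the nodes $u$ and $v$ *agree* when $d:=p(v)-p(u)$ has $d_x=d_{z(x)}$ for all $x\in J$. This is an equivalence relation. For $x\in X'$, let $\theta_x$ be the fraction of the men $y$ with $d_y\ne d_x$. The probability of agreement is
$$\prod_{x\in X'}(1-\theta_x/2)\ \le\ \exp\Big(-\sum_{x\in X'}\theta_x/2\Big).$$
This is at most $s^{-5}$ when the average of the $\theta_x$ exceeds $\varepsilon$, and there are at most $s^4$ pairs of nodes. So, with probability $1-o(1)$, that average is at most $\varepsilon$ for every agreeing pair, and also $|J|\le2s/3$.

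Choose a representative $v_0$ of each class. For a node $v$ in that class, let $d:=p(v)-p(v_0)$. Choose a woman $x$ with $\theta_x\le\varepsilon$, and put $\lambda(v):=d_x$. Define $q_w(v):=d_w-\lambda(v)$ for each $w\in X'\cup Y$.

By the choice of $x$, the vector $q(v)$ is nonzero at no more than $\varepsilon n$ men. Each woman $x'$ at which it is nonzero therefore has $\theta_{x'}\ge1-\varepsilon\ge1/2$, so there are at most $2\varepsilon s$ such women. This proves (a).

For (b), let $u\to v$ be an arc used by the lift of a covered extension. By Prop 3, its ends agree, so they share a representative. Among the women of $X'$, the vector $p(v)-p(u)$ is nonzero at fewer than $s/2$, while $q(u)$ and $q(v)$ together are nonzero at no more than $4\varepsilon s<s/2$. So all three vanish at some woman. That forces $\lambda(u)=\lambda(v)$, and (b) follows. □
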